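# Repeated rounding and a randomized gradient method for tall dense linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a randomized method for linear programming problems with $m$ inequalities and $n\le m$ variables. We apply it to two classes studied by Nesterov: Chebyshev approximation with a matrix of full column rank, and matrix games with non-negative coefficients. For both classes it finds a solution of relative accuracy $\delta$ in an expected number of
$$O\Big(\big(mn\ln^9 m+n^\omega\ln m\big)\ln\frac m\delta\Big)$$
operations with real numbers, where $\omega>2$ is any admissible exponent of matrix multiplication. The same bound holds for every feasible linear program with bounded variables and normalized data, with $\delta$ an absolute tolerance for the objective and the constraints. Up to logarithmic factors, this is the size of a dense input plus the cost of one matrix inversion. The best earlier bounds known to us for dense problems and high accuracy are of order $mn+n^{2.5}$ and $m^\omega$.

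**Keywords:** Linear programming, complexity bounds, relative accuracy, gradient methods, randomized methods, matrix multiplication.

## 1 Introduction

**Motivation.** Nesterov [21] considered two linear programming problems (LP-problems) of size $m\times n$: minimization of the largest absolute value of $m$ affine functions, and matrix games with non-negative coefficients. His methods first compute a rounding ellipsoid and then run a gradient scheme in the corresponding norm. For dense data and relative accuracy $\delta$, the two stages together take
$$O\Big(n^2m\ln m+mn\cdot\frac{\sqrt{n\ln m}}{\delta}\ln n\Big)\tag{1.1}$$
operations.

The iteration bounds of [21] have since been improved. Let $\tilde O$ hide logarithmic factors. The first problem can be solved with $\tilde O(n^{1/3}\delta^{-2/3})$ linear systems [15], and the second with $\tilde O(1/\delta)$ matrix-vector products [11]. Randomized schemes with cheaper steps were developed in [2], [6] and [7]. All these bounds grow polynomially in $1/\delta$.

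Logarithmic dependence on the accuracy is provided by interior-point methods. For dense problems there are two lines of results.

- For tall matrices, van den Brand, Lee, Sidford and Song [5] obtained the bound $\tilde O(mn+n^3)$. It was reduced to $\tilde O(mn+n^{2.5})$ in [4].
- For nearly square matrices, Cohen, Lee and Song [10] reached the cost of the then fastest multiplication of $m\times m$-matrices. Recently Jiang, Kyng and Zöcklein [16] obtained $m^{\omega+o(1)}$ operations per digit of accuracy, whatever the true exponent of matrix multiplication is.

In this paper we show that both problems of [21], and general feasible LP-problems with bounded variables, can be solved in an expected number of
$$O\Big(\big(mn\ln^9 m+n^\omega\ln m\big)\ln\frac m\delta\Big)\tag{1.2}$$
operations. The precise statements are Theorems 3–5. We renew the rounding $O(\ln\frac m\delta)$ times. Between two roundings, the whole gradient stage costs as much as $O(\ln^9m)$ dense matrix-vector products.

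Up to logarithmic factors, (1.2) is never worse than (1.1) or the bounds of [4] and [16]. Since one can take $\omega=2.372$ [3], it is smaller than all three by a power of $n$ when $m=n^a$ with $1<a<\frac32$.

Our starting point is the method of [16]. From it we take the following ideas:

- long steps along the central path, with one matrix inversion per step;
- the use of an $\ell_1$-bound on the distance to the next central point (see also [23]);
- the Chen–Harker–Kanzow–Smale parametrization of the centrality condition (see [8]);
- recentering by randomized coordinate mirror descent for a co-coercive field.

That method forms an $m\times m$ projection matrix and makes $\tilde O(m^2)$ coordinate steps. Both are too expensive for (1.2). We avoid them by three changes.

First, we do not compute the next central point. We show that a constant $\ell_\infty$-accuracy in the *average* residual is enough. This allows an entropy-type geometry, in which a coordinate is visited with frequency proportional to its size rather than to the square of its size.

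Second, we write the primal step as a combination of $\tilde O(n)$ directions, obtained from a sparse random embedding. The preconditioned constraint matrix is never formed.

Third, we estimate the required products with this matrix by sampling at several levels of precision. The frequently used levels are cheap, and the expensive ones are used rarely. As a result, one long step needs only $\tilde O(m)$ operations with $n$-dimensional vectors.

We also use several other known devices. These are a wide neighborhood of the central path [17], a correction of extragradient type [18], the hyperbolic entropy [13], and telescoping over levels as in multilevel Monte Carlo methods [14]. Random sketches for finding and sampling large coordinates have been used in interior-point methods in [4], [5] and [12].

Our bounds refer to sequential computation with exact real numbers. We do not study bit complexity, and we have not tried to reduce the logarithmic factors. The method does not profit from sparsity, so for sparse data the methods of [2], [11], [15] or [19] can be faster. For non-negative games and low accuracy, the methods of [2] and [11] can be faster for dense data too.

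**Contents.** In Section 2 we describe the rounding and a data structure for implicitly given vectors. In Section 3 we reduce a long step along the central path to making the average of a certain vector field small. In Section 4 we present the randomized gradient scheme and estimate its complexity. In Section 5 we apply it to Chebyshev approximation. In Section 6 we treat general LP-problems and non-negative matrix games.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The vector of ones is $\mathbf 1$. Scalar functions act on vectors coordinate-wise. We always assume $m\ge n$ and $m\ge2$.

We fix $\omega\in(2,3]$ such that two $n\times n$-matrices can be multiplied in $O(n^\omega)$ operations. Within the same bound, block elimination inverts a positive semidefinite matrix or detects that it is singular [22].

An *operation* is an arithmetic operation, a comparison, a memory access, an evaluation of $\sqrt{\cdot}$, $\exp$ or $\ln$, or the generation of a uniform random number. Thus a Poisson variable with mean $\lambda$ costs $O(1+\lambda)$ operations in expectation.

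## 2 Preliminary computations

### 2.1 Rounding by a sparse random matrix

We use the following theorem of Cohen [9], which sharpens a result of Nelson and Nguyen [20].

> *There exist $N=O(n\ln m)$ and $n_0=O(\ln m)$ with the following property. Let $\Phi_0\in R^{N\times m}$ have independent columns, each with $n_0$ nonzero entries $\pm n_0^{-1/2}$ at random positions and with random signs. Then for any fixed subspace of $R^m$ of dimension at most $n$, with probability at least $\frac{15}{16}$, we have $\|\Phi_0v\|\ge\frac12\|v\|$ on the whole subspace.*

Put $\Phi=2\Phi_0$ and $\chi=2\sqrt{n_0}=O(\sqrt{\ln m})$. Every column of $\Phi$ has $\ell_1$-norm $\chi$. Hence for *every* realization of $\Phi$,
$$\|\Phi v\|_1\le\chi\|v\|_1,\qquad\|\Phi^Tu\|_\infty\le\chi\|u\|_\infty,\qquad v\in R^m,\ u\in R^N.\tag{2.1}$$

**Lemma 1** *Let $A\in R^{m\times n}$ have rank $n$. With probability at least $\frac{15}{16}$, the matrix*
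$$Z=\big[(\Phi A)^T\Phi A\big]^{-1}(\Phi A)^T\in R^{n\times N}$$
*is well defined and satisfies*
$$Z\Phi A=I_n,\qquad\|AZ\|\le1.\tag{2.2}$$
*The matrices $\Phi$ and $Z$ can be computed in $O(mn\ln^2m+n^\omega\ln m)$ operations.*

**Proof:**
With the stated probability, $\|Ax\|\le\|\Phi Ax\|$ for all $x$. Then $\Phi A$ has rank $n$ and $Z\Phi A=I_n$. Since $\Phi AZ$ is an orthogonal projector, $\|AZu\|\le\|\Phi AZu\|\le\|u\|$.

Generating $\Phi$ and forming $\Phi A$ takes $O(mn\ln^2m)$ operations. The remaining work is $O(\ln m)$ products of $n\times n$-blocks and one inversion. $\square$

By (2.1) and (2.2), the polytope $\{x:\|Ax\|_1\le1\}$ lies in the image under $Z$ of the $\ell_1$-ball of radius $\chi$. At the same time, the image of the Euclidean unit ball lies in the ellipsoid $\{x:\|Ax\|\le1\}$. These two inclusions replace the ellipsoidal rounding of [21].

### 2.2 Sampling and search in implicit vectors

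Let $U\in R^{J\times n}$ be a fixed matrix and $\ell\in R^J$ a stored vector. A vector $X\in R^n$ defines $v=UX+\ell$. Without forming $v$, we want to serve the following requests.

- **Change:** modify one coordinate of $\ell$.
- **Sample**$(X,\lambda)$: generate independent Poisson variables with means $\lambda v_j^2$, $j=1,\dots,J$, and list the nonzero ones.
- **Search**$(X,t)$: list all $j$ with $|v_j|>t$, where $t>0$.

Append zero rows so that the number of rows becomes $2^H\le2J$ with $H\ge1$. Arrange the indices as the leaves of a complete binary tree, and identify a node with the set $I$ of its leaves.

Let $\Pi$ be a $\kappa\times2^H$-matrix with independent entries $\pm\kappa^{-1/2}$ of random sign. At node $I$ we store $\Pi_IU_I$ and $\Pi_I\ell_I$. Here the subscript selects columns of $\Pi$ and rows of $U$ and $\ell$. Then $\|\Pi_Iv_I\|^2$ can be computed in $O(\kappa n)$ operations.

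Put $\epsilon=\frac1{2H}$. We call $v$ *regular* if
$$(1-\epsilon)\|v_I\|^2\le\|\Pi_Iv_I\|^2\le(1+\epsilon)\|v_I\|^2\quad\text{for all nodes }I.\tag{2.3}$$
From now on, a *unit* of work means $n\ln^4m$ operations.

**Lemma 2** *Let $J$ and $Q\ge1$ be bounded by a fixed polynomial in $m$, and let $\kappa=\lceil24H^2\ln(128JQ)\rceil$.*

1. *Any fixed vector $v$ is regular with probability at least $1-\frac1{16Q}$.*
2. *The tree can be built in $O(Jn\ln^3m)$ operations, and a Change costs $O(1)$ units.*
3. *For any fixed $\Pi$ for which $v$ is regular, Sample can be served exactly in $O(1+\lambda\|v\|^2)$ expected units, and Search in $O(1+\|v\|^2/t^2)$ units.*

**Proof:**
By the Johnson–Lindenstrauss inequality for random signs [1], for $\epsilon\le\frac12$ condition (2.3) fails at a given node with probability at most $2\exp(-\kappa\epsilon^2/6)$. There are at most $4J$ nodes, which proves item 1.

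We have $\kappa=O(\ln^3m)$. The data at a node are the sum of the data at its children, and a Change affects $H+1$ nodes. This proves item 2.

Let $v$ be regular. For a node $I$ of height $i$ define
$$W(I)=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^i\|\Pi_Iv_I\|^2 .$$
The columns of $\Pi$ have unit length, so $W(\{j\})=v_j^2$. If $I'$ and $I''$ are the children of $I$, then (2.3) gives
$$W(I')+W(I'')\le W(I).\tag{2.4}$$
Moreover, $W(\mathrm{root})\le\frac32(1+\frac2H)^H\|v\|^2\le12\|v\|^2$.

To serve Sample, place at the root a Poisson number of particles with mean $\lambda W(\mathrm{root})$. Independently of the others, a particle at $I$ moves to a child $I'$ with probability $W(I')/W(I)$, and disappears with the remaining probability. It reaches leaf $j$ with probability $v_j^2/W(\mathrm{root})$. Hence the numbers of particles at the leaves are independent Poisson variables with the required means. Each particle costs $O(H\kappa n)$ operations, that is, $O(1)$ units.

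To serve Search, descend only through nodes with $W(I)>t^2$. By (2.4) we reach all required leaves, and at each height there are at most $12\|v\|^2/t^2$ such nodes. $\square$

Note that for a regular vector the distribution of the answer does not depend on $\Pi$. This will allow us to use one tree for a long sequence of adaptive requests.

## 3 Long steps along the central path

Let $A\in R^{m\times n}$ have rank $n$. Consider the problem
$$\min_x\{\langle c,x\rangle:\ s(x)\stackrel{\rm def}{=}Ax-b\ge0\}.\tag{3.1}$$
If $A^Ty=c$, then
$$\langle s(x),y\rangle=\langle c,x\rangle-\langle b,y\rangle.\tag{3.2}$$
For $y\ge0$, this *gap* is an upper bound on the error of $x$ in the objective. For $\mu>0$ define
$$\mathcal N(\mu)=\Big\{(x,y):\ A^Ty=c,\ \ s(x)>0,\ \ \min_is_i(x)y_i\ge\tfrac\mu2,\ \ \langle s(x),y\rangle\le2m\mu\Big\}.$$

Our goal is to pass from a given pair $(x,y)\in\mathcal N(\mu)$ to a pair in $\mathcal N(\frac45\mu)$. Divide the $i$th inequality by $s_i(x)$, divide $c$ by $\mu$, and multiply $y_i$ by $s_i(x)/\mu$. After this scaling,
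$$\mu=1,\qquad s(x)=\mathbf 1,\qquad y\ge\tfrac12\mathbf 1,\qquad\langle\mathbf 1,y\rangle\le2m.\tag{3.3}$$

In this section and in Section 4.1 we assume (3.3), and we assume that $\Phi$ and $Z$ satisfy (2.1) and (2.2) for the scaled matrix $A$. We write $B=AZ$, so that $\|B\|\le1$.

### 3.1 The central pair

By (3.2), the function $\langle c,\cdot\rangle-\sum_i\ln s_i(\cdot)$ differs from $\sum_i[y_is_i(\cdot)-\ln s_i(\cdot)]$ by a constant. Since $y>0$ and $A$ has rank $n$, it attains its minimum at some point $x^*$. Put
$$s^*=s(x^*),\qquad y_i^*=1/s_i^*,\qquad u^*=\Phi A(x^*-x).$$
The optimality condition gives $A^Ty^*=c$.

**Lemma 3** *We have $\mathbf 1+Bu^*=s^*$ and*
$$\|s^*\|_1+\|y^*\|_1\le6m,\qquad\|u^*\|_1\le7\chi m.\tag{3.4}$$
*Moreover, for any $x'$ and any $y'$ with $A^Ty'=c$,*
$$\langle s(x'),y'\rangle=\langle s(x'),y^*\rangle+\langle s^*,y'\rangle-m.\tag{3.5}$$

**Proof:**
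By (2.2), $Bu^*=A(x^*-x)=s^*-\mathbf 1$. The vector $s(x')-s^*$ lies in the range of $A$, and $y'-y^*$ lies in the kernel of $A^T$. Their orthogonality is (3.5).

Applying (3.5) to $(x,y)$, we get $\|y^*\|_1+\frac12\|s^*\|_1\le3m$. Finally, by (2.1), $\|u^*\|_1\le\chi\|s^*-\mathbf 1\|_1\le7\chi m$. $\square$

### 3.2 The centering field

We work with points $\zeta=(u,\sigma,p)\in R^N\times R^m\times R^m$ in dimension $M=N+2m$. Our reference point is $\zeta^*=(u^*,s^*,y^*)$. Define $\alpha,\beta\in R^m$ by
$$\alpha_i=\tfrac12\Big[\sqrt{(p_i-\sigma_i)^2+4}-(p_i-\sigma_i)\Big],\qquad\beta_i=\alpha_i+p_i-\sigma_i .$$
These numbers are positive and $\alpha_i\beta_i=1$. Introduce the residuals
$$q=\sigma-\alpha=p-\beta,\qquad r=\mathbf 1+Bu-\alpha,\qquad e=B^T(y-p),$$
and the field
$$g(\zeta)=(g^u,g^\sigma,g^p)=\big(e+B^Tr,\ \ q-r,\ \ r-Be\big).\tag{3.6}$$
In the analysis we also use
$$\rho^2=\|q\|^2+\|r\|^2+\|e\|^2,\qquad D=-\langle\alpha-s^*,\beta-y^*\rangle=\langle\alpha,y^*\rangle+\langle s^*,\beta\rangle-2m .$$
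Since $\beta_i=1/\alpha_i$ and $y_i^*=1/s_i^*$, we have $D\ge0$.

**Lemma 4** *For any $\zeta\in R^M$,*
$$\langle g(\zeta),\zeta-\zeta^*\rangle\ge\tfrac12\rho^2+D,\qquad\|g(\zeta)\|^2\le6\rho^2,\qquad\|g(\zeta)\|\le12\|\zeta-\zeta^*\|.\tag{3.7}$$

**Proof:**
Write $\zeta-\zeta^*=(\Delta u,\Delta\sigma,\Delta p)$, $\Delta\alpha=\alpha-s^*$ and $\Delta\beta=\beta-y^*$. Since $B^Ty=B^Ty^*$, we have
$$e=-B^T\Delta p,\qquad r=B\Delta u-\Delta\alpha,\qquad\Delta\sigma=\Delta\alpha+q,\qquad\Delta p=\Delta\beta+q .$$
We split the terms of $\langle g(\zeta),\zeta-\zeta^*\rangle$ into three groups:
$$\begin{aligned}
-\langle Be,\Delta p\rangle&=\|e\|^2,\\
\langle B^Tr,\Delta u\rangle-\langle r,\Delta\sigma\rangle&=\|r\|^2-\langle r,q\rangle,\\
\langle e,\Delta u\rangle+\langle r,\Delta p\rangle+\langle q,\Delta\sigma\rangle&=-\langle\Delta\alpha,\Delta p\rangle+\langle q,\Delta\sigma\rangle=\|q\|^2+D .
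\end{aligned}$$
Adding them and using $\langle r,q\rangle\le\frac12(\|r\|^2+\|q\|^2)$, we get the first inequality.

Since $\|B\|\le1$, we have $\|g\|^2\le4\|e\|^2+6\|r\|^2+2\|q\|^2$, which gives the second. The two together imply $\|g\|^2\le12\langle g,\zeta-\zeta^*\rangle$, and the third follows. $\square$

The next statement shows that we do not need to approach $\zeta^*$. Take any finite sequence of points of $R^M$. A bar over a quantity denotes the arithmetic mean of its values at these points. Define
$$\begin{gathered}
\tilde x=x+Z(\bar u-\bar e),\qquad\tilde y=\bar p-\bar r+\Phi^T(\bar e+B^T\bar r),\\
x_+=\tfrac12(x+\tilde x),\qquad y_+=\tfrac12(y+\tilde y).
\end{gathered}\tag{3.8}$$

**Lemma 5** *Assume that*
$$\|\bar g\|_\infty\le\frac1{60(1+\chi)},\qquad\bar D\le\frac m{10}.\tag{3.9}$$
*Then $(x_+,y_+)\in\mathcal N(\frac45)$.*

**Proof:**
Note that $\bar g^u=\bar e+B^T\bar r=Z^TA^T(y-\bar p+\bar r)$. Since $A^T\Phi^TZ^T=I_n$, we get $A^T\tilde y=A^Ty=c$. Further,
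$$s(\tilde x)=\bar\alpha+\bar r-B\bar e=\bar\alpha+\bar g^p,\qquad\tilde y=\bar\beta+\bar g^\sigma+\Phi^T\bar g^u .$$
Hence (2.1) and (3.9) give
$$\|s(\tilde x)-\bar\alpha\|_\infty\le\tfrac1{60},\qquad\|\tilde y-\bar\beta\|_\infty\le\tfrac1{60}.\tag{3.10}$$

In view of (3.3),
$$2s_i(x_+)\ge\tfrac{59}{60}+\bar\alpha_i>0,\qquad2(y_+)_i\ge\tfrac{29}{60}+\bar\beta_i>0 .$$
By the Cauchy–Schwarz inequality, $\bar\alpha_i\bar\beta_i\ge1$. Applying this inequality again, we obtain
$$s_i(x_+)\,(y_+)_i\ge\tfrac14\Big(\sqrt{\tfrac{59}{60}\cdot\tfrac{29}{60}}+1\Big)^2\ge\tfrac9{16}>\tfrac12\cdot\tfrac45 .$$

It remains to bound the gap. By (3.5), (3.10) and (3.4),
$$\langle s(\tilde x),\tilde y\rangle\le\langle\bar\alpha,y^*\rangle+\langle s^*,\bar\beta\rangle-m+\tfrac{6m}{60}=m+\bar D+\tfrac m{10}\le\tfrac65m .$$
By (3.2), the gap is an affine function of the pair. Therefore
$$\langle s(x_+),y_+\rangle\le\tfrac12\big(2m+\tfrac65m\big)=2m\cdot\tfrac45.\qquad\square$$

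## 4 A randomized gradient scheme with several levels

### 4.1 The scheme and its convergence

Our task is now to generate points satisfying (3.9). We fix the parameters
$$\begin{gathered}
R=(7\chi+6)m,\qquad\Omega=2M+R\ln(4R),\qquad\Gamma=64\,\Omega,\\
L=\lceil\log_2(13\Gamma)\rceil,\qquad\mathcal K=\{2,4,\dots,2^L\},\qquad\Lambda=\sum_{K\in\mathcal K}K,\\
T=\Big\lceil\max\Big\{240(1+\chi)\ln(2\Gamma),\ \frac{320\,\Omega}m\Big\}\Big\rceil,\qquad\theta=\frac1{128LT},\qquad h=\frac1{96},\qquad\tau=\frac h\Lambda .
\end{gathered}$$
By Lemma 3, $\|\zeta^*\|_1\le R$. Since $M=O(m\ln m)$, we have
$$\Omega,\ \Gamma,\ \Lambda=O(m\ln^{3/2}m),\qquad L=O(\ln m),\qquad T=O(\ln^{3/2}m).\tag{4.1}$$
The elements of $\mathcal K$ are called *levels*.

**Estimates of the field.** For a level $K$, let $P_i$ be independent Poisson variables with means $r_i^2/(\theta K)$. Put $\hat r_i=\theta KP_i/r_i$, and $\hat r_i=0$ if $r_i=0$. Define $\hat e$ from $e$ in the same way, and let
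$$\xi=\big(e+B^T\hat r,\ \ q-r,\ \ r-B\hat e\big).\tag{4.2}$$
The coordinates of $\hat r$ and $\hat e$ are independent and unbiased, with variances at most $\theta K$. The rows and columns of $B$ have norms at most one. Consequently, for given $\zeta$ and $K$,
$$\mathbb E\,\xi_j=g_j(\zeta),\qquad\operatorname{Var}\xi_j\le\theta K,\qquad j=1,\dots,M.\tag{4.3}$$

**Distribution of a step among the levels.** Let $\psi$ be the odd function with $\psi'(t)=\min\{1,\max\{0,2-|t|\}\}$, and put $\psi_K(t)=K\psi(t/K)$. For $K',K\in\mathcal K$ define
$$\varphi_{K',K}=\begin{cases}0,&K<K',\\ \psi_K,&K=K',\\ \psi_K-\psi_{K/2},&K>K'.\end{cases}$$
These functions have four properties.

- **(a)** $\sum_{K\in\mathcal K}\varphi_{K',K}(t)=t$ for $|t|\le2^L$.
- **(b)** If $K>K'$, then $\varphi_{K',K}(t)=0$ for $|t|\le K/2$.
- **(c)** $|\varphi_{K',K}(t)|\le\min\{|t|,\frac32K\}$.
- **(d)** The derivative of $\varphi_{K',K}$ is Lipschitz continuous with constant $2/K$.

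Properties (a) and (b) follow from $\psi_K(t)=t$ for $|t|\le K$. Property (c) holds since $0\le\psi_{K/2}(t)\le\psi_K(t)\le\min\{t,\frac32K\}$ for $t\ge0$. For (d), note that $|\psi_K''(t)|=1/K$ for $K<|t|<2K$, and $\psi_K''$ vanishes outside the closure of this set.

Consider the following scheme.

> **Set** $w=V=0\in R^M$.
>
> **For** $k=0,\dots,T/\tau-1$ **iterate:**
>
> 1. Let $\zeta_k=\sinh w$ and $\nu_j=\cosh w_j+\exp(V_j)$. Let $K_j$ be the smallest level with $K_j\ge\nu_j$.
> 2. Choose $K\in\mathcal K$ with probability $K/\Lambda$. Generate the estimate (4.2) at $\zeta_k$.
> 3. For all $j$ set
> $$d_j=-\frac hK\,\varphi_{K_j,K}(\xi_j),\qquad w_j:=w_j+d_j,\qquad V_j:=V_j+d_j^2.\tag{4.4}$$
> 4. **If** $\sum_j[\cosh w_j+\exp(V_j)]>\Gamma$ **then Abort.**
>
> **end.**

We refer to it as scheme (4.4). The number $T/\tau=96\Lambda T$ is an integer. At the beginning of every iteration $\sum_j\nu_j\le\Gamma$. Since also $\nu_j\ge2$, the levels $K_j$ exist and satisfy $\nu_j\le K_j<2\nu_j$.

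The counter $V_j$ moves a coordinate to higher levels, where the steps are shorter, once this coordinate has accumulated much noise. This is what gives an accuracy bound in every coordinate.

**Theorem 1** *With probability at least $\frac{13}{16}$, scheme (4.4) is not aborted and the points $\zeta_k$ satisfy (3.9). Moreover, if $\vartheta$ is the number of performed iterations and $\rho_k$ is the value of $\rho$ at $\zeta_k$, then*
$$\mathbb E\sum_{k<\vartheta}\tau\rho_k^2\le8\,\Omega.\tag{4.5}$$

**Proof:**
Consider one iteration, and write $\mathbb E_k$ for the expectation conditional on the past. We have
$$\|\zeta_k-\zeta^*\|_1\le\sum_j\nu_j+R\le\Gamma+R,\qquad R\le\Gamma/64 .$$
By Lemma 4, the vector $g=g(\zeta_k)$ satisfies $\|g\|_\infty\le13\Gamma\le2^L$.

By (d) and (4.3), for each fixed $K$ the mean of $\varphi_{K_j,K}(\xi_j)$ differs from $\varphi_{K_j,K}(g_j)$ by at most $\frac1K\operatorname{Var}\xi_j\le\theta$. Averaging over $K$ and using (a), we get
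$$|\mathbb E_kd_j+\tau g_j|\le\tau L\theta.\tag{4.6}$$
By (c), $|d_j|\le\frac1{64}$. Using (c), (4.3) and $\sum_{K\ge K_j}\nu_j/K\le2$, we also get
$$\mathbb E_k\sum_j\nu_jd_j^2\le\tau h\sum_j\sum_{K\ge K_j}\frac{\nu_j}K\,(g_j^2+\theta K)\le\tau h\big(2\|g\|^2+L\theta\Gamma\big).\tag{4.7}$$

Let us introduce the potential
$$\Psi=\sum_j\big[\cosh w_j-\zeta_j^*w_j+\exp(V_j)\big]+R\ln(4R).$$
Its initial value is $\Omega$. For $a>0$ and any $t$ we have $at\le\frac14\exp(t)+a\ln(4a)$. Hence
$$\zeta_j^*w_j\le\tfrac12\cosh w_j+|\zeta_j^*|\ln(4R),$$
and therefore
$$\Psi\ge\tfrac12\sum_j\big[\cosh w_j+\exp(V_j)\big].\tag{4.8}$$

Since $|d_j|\le\frac1{64}$,
$$\cosh(w_j+d_j)\le\cosh w_j+d_j\sinh w_j+d_j^2\cosh w_j,\qquad\exp(d_j^2)\le1+2d_j^2 .$$
Thus $\Psi_{k+1}-\Psi_k\le\langle\zeta_k-\zeta^*,d\rangle+2\sum_j\nu_jd_j^2$. Let $D_k$ be the value of $D$ at $\zeta_k$. By (4.6), (4.7) and Lemma 4,
$$\begin{aligned}
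\mathbb E_k\Psi_{k+1}-\Psi_k&\le-\tau\big(\tfrac12\rho_k^2+D_k\big)+\tau L\theta(\Gamma+R)+2\tau h\big(12\rho_k^2+L\theta\Gamma\big)\\
&\le-\tau\big(\tfrac14\rho_k^2+D_k\big)+2\tau L\theta\Gamma .
\end{aligned}$$
We sum these inequalities up to the stopping time $\vartheta\le T/\tau$. Since $2TL\theta\Gamma=\Omega$, we obtain
$$\mathbb E\,\Psi_\vartheta+\mathbb E\sum_{k<\vartheta}\tau\big(\tfrac14\rho_k^2+D_k\big)\le2\,\Omega.\tag{4.9}$$
All terms on the left are non-negative, so (4.5) follows.

If the scheme is aborted, then $\Psi_\vartheta>32\,\Omega$ by (4.8). By (4.9), this has probability at most $\frac1{16}$. For the same reason, the inequality
$$\sum_{k<\vartheta}\tau D_k\le32\,\Omega\tag{4.10}$$
fails with probability at most $\frac1{16}$.

It remains to compare $w$ with the sum of the expected steps. For $|t|\le\frac12$ we have $\exp(t-t^2)\le1+t$. Hence, for either sign,
$$\mathbb E_k\exp(\pm d_j-d_j^2)\le1\pm\mathbb E_kd_j\le\exp(\pm\mathbb E_kd_j).$$
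Let $S_j$ be the sum of the values $\mathbb E_kd_j$ over the iterations performed so far. Then $\exp(\pm(w_j-S_j)-V_j)$ is a positive supermartingale with initial value one. We apply Markov's inequality to these $2M$ processes at time $\vartheta$. With probability at least $\frac{15}{16}$, the final values satisfy
$$|w_j-S_j|\le V_j+\ln(32M),\qquad j=1,\dots,M.\tag{4.11}$$

So, with probability at least $\frac{13}{16}$, the scheme is not aborted and both (4.10) and (4.11) hold. In this case $\bar D\le32\,\Omega/T\le m/10$. Moreover, $|w_j|\le\ln(2\Gamma)$ and $V_j\le\ln\Gamma$ by Step 4, and $|S_j+T\bar g_j|\le TL\theta\le1$ by (4.6). Since $32M\le\Gamma$, we conclude that
$$T|\bar g_j|\le|w_j|+V_j+\ln(32M)+1\le4\ln(2\Gamma).$$
By the choice of $T$, this is the first inequality in (3.9). $\square$

### 4.2 Arithmetical complexity

Scheme (4.4) can be executed without forming the vectors $r$, $e$, $\xi$ or the matrix $B$. Besides $w$, $V$, $\zeta$ and $\alpha$, we store

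- the vectors $X_1=Zu$ and $X_2=A^T(y-p)$ in $R^n$;
- the sum $\sum_j\nu_j$ and, for each level $K$, the list $\{j:K_j=K\}$;
- for each coordinate of $u$, $p$ and $\alpha$, the time of its last change and the sum of its values up to that time;
- three trees of Section 2.2, for the pairs $(U,\ell)=(A,\mathbf 1-\alpha)$, $(A,\sigma-\mathbf 1)$ and $(Z^T,0)$, with $Q=5T/\tau$.

All vectors needed in an iteration are represented by these trees:
$$\begin{gathered}
r=AX_1+(\mathbf 1-\alpha),\qquad e=Z^TX_2,\\
\xi^u=Z^T(X_2+A^T\hat r),\qquad\xi^\sigma=-AX_1+(\sigma-\mathbf 1),\qquad\xi^p=A(X_1-Z\hat e)+(\mathbf 1-\alpha).
\end{gathered}$$

An iteration at level $K$ consists of three parts. The costs below assume that the requested vectors are regular.

1. Two Sample requests with $\lambda=1/(\theta K)$ produce $\hat r$ and $\hat e$. We then form $A^T\hat r$ and $Z\hat e$, at $O(n)$ operations per nonzero entry. The expected cost is $O(1+\rho_k^2/(\theta K))$ units.
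2. By (b), $d_j\ne0$ only if $K_j=K$ or $|\xi_j|>K/2$. The indices of the first kind are stored, and there are at most $2\Gamma/K$ of them. Those of the second kind are found by three Search requests in $O(1+\|\xi\|^2/K^2)$ units, and there are at most $4\|\xi\|^2/K^2$ of them.
3. We compute $d_j$ for all these indices, and after that we update the stored data. This takes $O(1)$ units per index.

**Theorem 2** *Let $A\in R^{m\times n}$ have rank $n$, and let a pair in $\mathcal N(\mu)$ for problem (3.1) be given. There is a randomized procedure which always returns a pair in $\mathcal N(\frac45\mu)$, and whose expected number of operations is*
$$O\big(mn\ln^9m+n^\omega\ln m\big).\tag{4.12}$$

**Proof:**
An *attempt* consists of the following actions. We scale the problem as in (3.3), compute $\Phi$ and $Z$, and build the trees. We run scheme (4.4), form the pair (3.8), and test whether it belongs to $\mathcal N(\frac45)$. The attempt is abandoned if some action is undefined, if the scheme is aborted, or if the scheme exceeds the budget of operations fixed below.

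The pair (3.8) is obtained from $\bar u$, $\bar p$ and $\bar\alpha$ by a constant number of products with $A$, $Z$, $\Phi$ and their transposes. Hence, by Lemmas 1 and 2, all actions except the scheme itself fit into (4.12).

With probability at least $\frac{15}{16}$, relations (2.2) hold. Fix such a matrix $\Phi$. We compare the implemented process with the *ideal* one, in which all requests are answered exactly and without the trees. Theorem 1 applies to the ideal process.

Let us bound the costs listed in parts 1–3 along the ideal process. By (4.3) and (3.7), at level $K$ the mean of $\|\xi\|^2$ is at most $6\rho_k^2+M\theta K$. Therefore the conditional expected cost of iteration $k$, in units, is of order
$$1+\sum_{K\in\mathcal K}\frac K\Lambda\Big[\frac{\rho_k^2}{\theta K}+\frac\Gamma K+\frac{6\rho_k^2+M\theta K}{K^2}\Big]=O\Big(1+\tau\Big[\frac L\theta\rho_k^2+L\Gamma\Big]\Big).$$
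By (4.5) and (4.1), the expected total is
$$O\Big(\Lambda T+\frac{L\Omega}\theta+L\Gamma T\Big)=O(L^2T\Omega)=O(m\ln^5m)$$
units, that is, $O(mn\ln^9m)$ operations. We take sixteen times this bound as the budget.

The ideal process is independent of the sign matrices of the trees, and it makes at most $Q$ Sample and Search requests. By item 1 of Lemma 2, it requests an irregular vector with probability at most $\frac1{16}$.

Now fix the sign matrices, and ignore the budget for the moment. By item 3 of Lemma 2, the two processes have the same distribution up to the first irregular request. Averaging over the sign matrices, we draw two conclusions about the implemented process.

- With probability at least $\frac{13}{16}-\frac1{16}$, it meets no irregular vector, is not aborted, and satisfies (3.9).
- Its expected work before the first irregular request obeys the bound above. So this work exceeds the budget with probability at most $\frac1{16}$.

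In view of Lemma 5, an attempt succeeds with probability at least $\frac{15}{16}\cdot\frac{11}{16}>\frac12$. We repeat independent attempts until the test is passed, and then undo the scaling. $\square$

Applying Theorem 2 repeatedly, we get the following statement.

**Corollary 1** *Let $A$ have rank $n$. Given a pair in $\mathcal N(\mu_0)$ and $\varepsilon\in(0,m\mu_0]$, we can find a strictly feasible primal-dual pair for (3.1) with gap at most $\varepsilon$ in an expected number of*
$$O\Big(\big(mn\ln^9m+n^\omega\ln m\big)\ln\frac{2m\mu_0}\varepsilon\Big)$$
*operations.*

## 5 Chebyshev approximation with relative accuracy

Let $\bar A\in R^{m\times(n-1)}$ have full column rank, where $2\le n\le m$, and let $\bar b\in R^m$. The first problem of [21] is
$$\text{Find }f^*=\min_{v\in R^{n-1}}\Big\{f(v)\stackrel{\rm def}{=}\|\bar Av-\bar b\|_\infty\Big\}.\tag{5.1}$$

**Theorem 3** *For any $\delta\in(0,1]$, a point $v$ with $f(v)\le(1+\delta)f^*$ in problem (5.1) can be found in an expected number of*
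$$O\Big(\big(mn\ln^9m+n^\omega\ln m\big)\ln\frac m\delta\Big)$$
*operations. This bound does not depend on the values of the entries of $\bar A$ and $\bar b$.*

**Proof:**
First we find a crude solution. Generate $\Phi$ as in Section 2.1. If $\Phi\bar A$ has full column rank, compute the minimizer $v_0$ of $\|\Phi(\bar Av-\bar b)\|$, and accept it if
$$f(v_0)\le\|\Phi(\bar Av_0-\bar b)\|.$$
The columns of $\bar A$ and $\bar b$ span a subspace of dimension at most $n$. Hence a trial is accepted with probability at least $\frac{15}{16}$, and we repeat until this happens. Each trial has the cost stated in Lemma 1.

Let $v^*$ be an optimal solution. By (2.1),
$$f_0\stackrel{\rm def}{=}f(v_0)\le\|\Phi(\bar Av^*-\bar b)\|\le\chi\|\bar Av^*-\bar b\|_1\le\chi mf^*.\tag{5.2}$$
If $f_0=0$, we are done. Otherwise consider the problem
$$\min_{v,t}\{t:\ t\mathbf 1+(\bar Av-\bar b)\ge0,\ \ t\mathbf 1-(\bar Av-\bar b)\ge0\}.$$
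It has $2m$ inequalities, and its matrix has rank $n$. The vector with all coordinates equal to $\frac1{2m}$ is dual feasible. At the point $(v_0,2f_0)$ all slacks lie in $[f_0,3f_0]$. Thus we have a pair in $\mathcal N(\mu_0)$ with $\mu_0=f_0/m$.

Apply Corollary 1 with $\varepsilon=\delta f_0/(\chi m)$. The logarithmic factor there is $O(\ln\frac m\delta)$. By (5.2), the resulting point satisfies
$$f(v)\le t\le f^*+\varepsilon\le(1+\delta)f^*.\qquad\square$$

## 6 General LP-problems and non-negative matrix games

Consider a feasible problem
$$\text{Find }c^*=\min_{x\in R^n}\{\langle c,x\rangle:\ Ax\ge b,\ \|x\|_\infty\le1\},\tag{6.1}$$
where $A\in R^{m\times n}$ may have any rank. We assume that the data are normalized:
$$\|c\|_1\le1,\qquad\sum_j|A_{ij}|+|b_i|\le1,\quad i=1,\dots,m.\tag{6.2}$$
Any problem with known bounds on the variables takes this form after scaling.

**Theorem 4** *Let problem (6.1) be feasible and satisfy (6.2), and let $\delta\in(0,1]$. A point $x$ with*
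$$\|x\|_\infty\le1,\qquad Ax\ge b-\delta\mathbf 1,\qquad\langle c,x\rangle\le c^*+\delta$$
*can be found in an expected number of operations bounded by (1.2).*

**Proof:**
Put $C=3/\delta$ and consider the problem
$$\min_{x,t}\{\langle c,x\rangle+Ct:\ Ax-b+t\mathbf 1\ge0,\ \ t\ge0,\ \ \mathbf 1+x\ge0,\ \ \mathbf 1-x\ge0\}.$$
It has $m+1+2n=O(m)$ inequalities, its matrix has rank $n+1$, and its optimal value is at most $c^*$.

Take $x_0=0$ and $t_0=2(m+1)$. Assign the multiplier $\frac C{m+1}$ to each of the first $m+1$ inequalities. The vector
$$a=c-\frac C{m+1}A^T\mathbf 1$$
satisfies $\|a\|_\infty\le1+C\le2C$. Assign the multipliers $2C\pm\frac12a_j$ to the inequalities $1\pm x_j\ge0$.

These multipliers are dual feasible, and every product of a slack and its multiplier lies in $[C,3C]$. So we have a pair in $\mathcal N(2C)$. By Corollary 1 with $\varepsilon=\delta$, within the bound (1.2) we find a feasible point with
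$$\langle c,x\rangle+Ct\le c^*+\delta .$$
Since $t\ge0$, the objective has the required accuracy. Since $|\langle c,x\rangle|\le1$ and $|c^*|\le1$, we also have $Ct\le3$, that is, $t\le\delta$. $\square$

Finally, let $A\in R^{m\times n}$ have non-negative entries. The second problem of [21] is
$$\text{Find }f^*=\min_x\Big\{f(x)\stackrel{\rm def}{=}\max_{1\le i\le m}(Ax)_i:\ x\ge0,\ \langle\mathbf 1,x\rangle=1\Big\}.\tag{6.3}$$

**Theorem 5** *For any $\delta\in(0,1]$, a feasible point of problem (6.3) with $f(x)\le(1+\delta)f^*$ can be found in an expected number of operations bounded by (1.2). This bound does not depend on the values of the non-negative entries of $A$.*

**Proof:**
If $A$ has a zero column, the corresponding vertex of the simplex is optimal. Otherwise put
$$\gamma_j=\max_iA_{ij}>0,\qquad\gamma=\min_j\gamma_j,\qquad\hat A_{ij}=A_{ij}/\gamma_j,\qquad\hat c_j=\gamma/\gamma_j .$$
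For a nonzero $v\ge0$, let $x(v)$ be the point of the simplex with coordinates proportional to $v_j/\gamma_j$. Then
$$f(x(v))=\gamma\,\frac{\|\hat Av\|_\infty}{\langle\hat c,v\rangle}.$$
Hence $f^*=\gamma/\phi^*$, where
$$\phi^*=\max_v\{\langle\hat c,v\rangle:\ \hat Av\le\mathbf 1,\ v\ge0\}.$$
All feasible points of this problem satisfy $\|v\|_\infty\le1$. All basis vectors are feasible, so $\phi^*\ge1$.

Divide the inequalities $\hat Av\le\mathbf 1$ by $n+1$ and the objective by $n$. Then (6.2) holds, and we apply Theorem 4 with accuracy $\varepsilon=\delta/(8n)$. We get a point $v$ with
$$\hat Av\le(1+(n+1)\varepsilon)\mathbf 1,\qquad v\ge-\varepsilon\mathbf 1,\qquad\langle\hat c,v\rangle\ge\phi^*-n\varepsilon .$$
Its positive part $v_+$ satisfies $v\le v_+\le v+\varepsilon\mathbf 1$. Therefore
$$\|\hat Av_+\|_\infty\le1+\tfrac38\delta,\qquad\langle\hat c,v_+\rangle\ge\big(1-\tfrac18\delta\big)\phi^*,$$
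and we conclude that
$$f(x(v_+))\le\frac{1+\frac38\delta}{1-\frac18\delta}\,f^*\le(1+\delta)f^*.\qquad\square$$

In all three applications, fast matrix multiplication is used only for the rounding and the starting point. The gradient stages together take $O(mn\ln^9m\,\ln\frac m\delta)$ expected operations. Thus, measured in dense matrix-vector products, the factor $\frac{\sqrt{n\ln m}}\delta\ln n$ in (1.1) is replaced by $\ln^9m\,\ln\frac m\delta$.
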